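# A Lyapunov function for self-repelling diffusions and the convergence of finite-mode metadynamics without adiabatic separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Lyapunov function for diffusions on a compact manifold that are repelled by their own past through finitely many Laplace eigenfunctions of a collective variable, provided that this variable is a submersion. The same function works for every smooth force field. Consequently, overdamped metadynamics with such hills is geometrically ergodic at every constant deposition rate $\omega$, with no adiabatic hypothesis. For gradient forces and $\omega\le1$, the mean distance between the time-averaged bias and the best bias available in these modes is $O(\omega+t^{-1/2}+(\omega t)^{-1})$, and we compute the limiting error to first order in $\omega$. The submersion condition cannot be dropped. On the circle, there are collective variables with small folds for which the bias grows linearly with positive probability, for finite-mode and for Gaussian hills.

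## 1 Introduction

Monmarché [20] showed that the $L^2$ hypocoercivity estimates of Dolbeault, Mouhot and Schmeiser [10] give exponential moments for hitting times and, under a uniform Hörmander condition with bounded vector fields, a Lyapunov function. One of his examples, the self-repelling diffusion of Benaïm and Gauthier [5], does not satisfy this condition. He reports that direct attempts to build a Lyapunov function for it succeeded only for the cosine interaction.

For that process, the mere existence of a Lyapunov function can be deduced from the $L^2$ decay by the general theory of [17]. The reason for wanting a construction is that the $L^2$ argument starts from an explicit Gaussian invariant measure, which is lost when the model is perturbed. This matters in applications, because the process is the idealized form of *metadynamics* [18, 6]. In this algorithm a molecular system $Z_t$ is driven out of its metastable states by hills deposited at the past values of a collective variable $\xi(Z_t)$. The free energy is then estimated by averaging the bias in time. In general $\xi(Z_t)$ is coupled to the other coordinates, the bias is not bounded a priori, and no invariant measure is known.

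The closest earlier work is that of Jourdain, Lelièvre and Zitt [16]. For diffusions, they deduce from [5] that the averaged bias converges under three conditions: the hills have finitely many Fourier modes, the collective variable follows a closed equation (the adiabatic hypothesis), and the free energy lies in the span of the modes. They ask what happens without the third condition [16, Section 1.1.1], and give evidence that the estimator is biased without the second. The rates of [19] and the infinite-dimensional analysis of [4] also rely on the Gaussian measure. Other works treat algorithms whose adaptation vanishes in time [3], or the deterministic equation obtained by assuming instantaneous equilibration [2].

We remove the second and third conditions. Our main result, Theorem 2, gives a Lyapunov function whenever $\xi$ is a submersion. It is an explicit exponential multiplied by the solution of a linear elliptic equation in which the bias is frozen, and it does not depend on the force field. Geometric ergodicity follows for every deposition rate (Corollary 3). The construction is uniform as this rate tends to zero, which lets us bound the error of the estimator and identify its leading term (Theorem 4). Theorem 5 shows that folds of $\xi$ can make the algorithm diverge. The positive results concern overdamped dynamics, continuous deposition and finitely many modes. We do not prove ergodicity for hills with infinitely many modes.

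Several tools are borrowed. Obtaining a Lyapunov function from a coercive quadratic form by solving an elliptic equation is an idea from the reversible theory of Cattiaux and Guillin [8]. The solution we use is a landscape function in the sense of [12], and inequality (3) below is an elementary uncertainty principle [11]. Once uniform moments are available, the proof of Theorem 4 follows the usual analysis of averaged stochastic approximation [21, 9].

## 2 Results and proofs

Let $M$ and $N$ be compact connected smooth Riemannian manifolds without boundary, $\xi:M\to N$ a smooth map, and $b$ a smooth vector field on $M$. Let $e_1,\dots,e_n$ be linearly independent real functions on $N$ with $-\Delta e_j=\lambda_je_j$ and $\lambda_j>0$. Let $A=\mathrm{diag}(a_1,\dots,a_n)$ with $a_j>0$. The hills are given by the kernel $K(x,x')=\sum_ja_je_j(x)e_j(x')$. For $u\in\mathbb R^n$ we write
$$\varphi_u=\sum_ju_je_j,\qquad E_j=e_j\circ\xi,\qquad \Phi_u=\varphi_u\circ\xi,\qquad \langle u\rangle=\sqrt{1+|u|^2}.$$
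Given a deposition rate $\omega>0$, we study the diffusion on $M\times\mathbb R^n$
$$dZ_t=(b-\nabla\Phi_{u_t})(Z_t)\,dt+\sqrt2\,dB_t,\qquad du_t=\omega AE(Z_t)\,dt. \tag{1}$$
Its bias is $\varphi_{u_t}=\varphi_{u_0}+\omega\int_0^tK(\xi(Z_s),\cdot)\,ds$. Since $u_t$ has bounded speed, there is no explosion. The semigroup is denoted by $P_t$, and the generator is
$$L=L_u+\omega T,\qquad L_u=\Delta+(b-\nabla\Phi_u)\cdot\nabla,\qquad T=\sum_ja_jE_j\,\partial_{u_j}.$$
On functions of $(z,u)$, the operators $\nabla$ and $\Delta$ act on $z$. Unmarked integrals are over $M$, and the positive constants $c,C$ may change from line to line.

**Assumption 1.** *The differential of $\xi$ is surjective at every point.*

Under this assumption $\xi$ is onto, since its image is open and closed. Define
$$H(u)=\frac12\sum_j\frac{\lambda_j}{a_j}u_j^2,\qquad\text{so that}\qquad TH=-(\Delta\varphi_u)\circ\xi .$$
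When the bias is large, the particle stays close to local minima of $\Phi_u$. Under Assumption 1 these lie above local minima of $\varphi_u$, where $TH\le0$. The difficulty is that the minima can be degenerate and the particle need not be in equilibrium. The following lemma deals with both points. We set $p_u=|\nabla\varphi_u|\circ\xi$.

**Lemma 1.** *Under Assumption 1, there are $\theta,\varepsilon,C_0>0$ and $\alpha\in(0,1]$ such that the functions*
$$q_u=\tfrac14|\nabla\Phi_u|^2-\tfrac12\Delta\Phi_u+\theta\,(\Delta\varphi_u)\circ\xi,\qquad U_u=\varepsilon\big(p_u^2+\langle u\rangle^\alpha\big)$$
*satisfy, for all $u\in\mathbb R^n$ and $f\in H^1(M)$,*
$$\int|\nabla f|^2+\int(q_u+C_0-2U_u)f^2\ \ge\ \int f^2 .$$

*Proof.* We omit the index $u$ when no confusion can arise.

*Step 1.* Put $G=\nabla f+\frac12f\nabla\Phi$. An integration by parts gives
$$\int|G|^2=\int|\nabla f|^2+\int\big(\tfrac14|\nabla\Phi|^2-\tfrac12\Delta\Phi\big)f^2 .$$
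The smooth right inverse $d\xi^*(d\xi\,d\xi^*)^{-1}$ of $d\xi$ lifts each vector field $v$ on $N$ to a vector field $\tilde v$ on $M$. The map $v\mapsto\operatorname{div}\tilde v-(\operatorname{div}v)\circ\xi$ is linear over $C^\infty(N)$, hence is bounded pointwise by $C|v|\circ\xi$. Thus the lift $Y$ of $\nabla\varphi$ satisfies
$$Y\cdot\nabla\Phi=p^2,\qquad |Y|\le Cp,\qquad |\operatorname{div}Y-(\Delta\varphi)\circ\xi|\le Cp .$$
Integration by parts and Young's inequality now give, for some $C_1>0$,
$$\begin{aligned}
\int\big((\Delta\varphi)\circ\xi\big)f^2&\ge-2\int f\,Y\cdot\nabla f-C\int pf^2\\
&=\int p^2f^2-2\int f\,Y\cdot G-C\int pf^2\\
&\ge\frac12\int p^2f^2-C_1\int|G|^2-C\int f^2 .
\end{aligned}$$
Choose $\theta=1/(2C_1)$. Since $|\nabla\Phi|\le Cp$, we have $|\nabla f|^2\le2|G|^2+Cp^2f^2$, and therefore
$$\int|\nabla f|^2+\int qf^2\ \ge\ \frac12\int|G|^2+\frac\theta2\int p^2f^2-C\int f^2\ \ge\ c\int\big(|\nabla f|^2+p^2f^2\big)-C\int f^2. \tag{2}$$

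*Step 2.* We claim that for $u\ne0$ there is no point at which all derivatives of $\varphi_u$ of positive order vanish. At such a point, each $\Delta^k\varphi_u$ with $k\ge1$ would vanish to infinite order. The component of $\varphi_u$ in any eigenspace is a linear combination of these functions. By Aronszajn's theorem [1], an eigenfunction on a connected manifold that vanishes to infinite order at a point is zero. Hence $u=0$, which proves the claim.

Consequently, for $|u|=1$ and $x\in N$, there are local coordinates and $k\ge1$ such that $\partial_1^k\varphi_u(x)\ne0$. This derivative stays bounded away from zero near $(u,x)$. Recall that if $|h^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|h|\le\eta\}$ has length at most $C_j(\eta/c)^{1/j}$ (see [7]). If $k\ge2$ we apply this to $h=\partial_1\varphi_u$ and use Fubini's theorem. If $k=1$ the corresponding set is empty for small $\eta$. A finite covering of $\mathbb S^{n-1}\times N$ then yields $\gamma>0$ such that
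$$\mathrm{vol}\{|\nabla\varphi_u|\le\eta\}\le C\eta^\gamma\qquad(|u|=1,\ 0<\eta\le1).$$

The image of the volume of $M$ under $\xi$ has a bounded density. So, for $|u|\ge1$, the set $O=\{p_u\le|u|^{1/2}\}$ has volume at most $C|u|^{-\gamma/2}$. Fix $r>2$ such that $H^1(M)\subset L^r(M)$. Hölder's inequality gives
$$\int f^2\le C\,\mathrm{vol}(O)^{1-2/r}\|f\|_{H^1}^2+\frac1{|u|}\int p^2f^2 .$$
Hence, for some $\alpha\in(0,1]$ and all $u\in\mathbb R^n$,
$$\langle u\rangle^\alpha\int f^2\le C\int\big(|\nabla f|^2+p^2f^2+f^2\big). \tag{3}$$
The lemma follows from (2) and (3) by taking $\varepsilon$ small and $C_0$ large. ∎

By Lemma 1, for each $u$ the equation
$$(-\Delta+q_u+C_0-U_u)\,g(\cdot,u)=1\quad\text{on }M$$
has a unique solution. It is smooth in $(z,u)$ and depends neither on $b$ nor on $\omega$. We set
$$W(z,u)=g(z,u)\,\exp\Big(\frac\theta\omega H(u)+\frac12\Phi_u(z)\Big).$$

**Theorem 2.** *Under Assumption 1, $g$ is positive and $|\log g(z,u)|\le C\log(2+|u|)$. Moreover, for every $\omega_0>0$ there is a constant $C$ such that, for all $\omega\in(0,\omega_0]$, all $s\in(0,\frac12]$ and all $b$,*
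$$LW^s\ \le\ s\Big(C+\|b\|_\infty^2-\frac\varepsilon2|u|^\alpha\Big)W^s . \tag{4}$$

*Proof.* For $r\in[0,2]$, let $\mathcal S_r=-\Delta+q_u+C_0-rU_u$ and $g_r=\mathcal S_r^{-1}1$, so that $g=g_1$. By Lemma 1, $\mathcal S_r\ge1$ on $L^2(M)$. If $\zeta$ is the diffusion with generator $\Delta$, the Feynman–Kac formula reads
$$\mathcal S_r^{-1}f(z)=\int_0^\infty\mathbb E_z\Big[f(\zeta_t)\exp\Big(-\int_0^t(q_u+C_0-rU_u)(\zeta_{t'})\,dt'\Big)\Big]dt. \tag{5}$$
In particular $\mathcal S_r^{-1}$ preserves positivity.

*Bounds on $g_r$.* The potential of $\mathcal S_r$ is bounded in absolute value by $\Lambda=C\langle u\rangle^2\ge1$. From $\mathcal S_r1\le\Lambda$ we get $g_r\ge1/\Lambda$. The function $h=1+g_r$ satisfies $\Delta h+\Lambda h\ge0$, so $e^{\Lambda t}e^{t\Delta}h$ is nondecreasing in $t$. Take $t=1/\Lambda$, and use $\|h\|_2\le C$ and the heat kernel bound $\|e^{t\Delta}\|_{2\to\infty}\le Ct^{-\dim M/4}$ for $t\le1$. This gives
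$$\Lambda^{-1}\le g_r\le C\Lambda^{\dim M/4}, \tag{6}$$
which proves the first assertion.

*Dependence on $u$.* By (5) and Hölder's inequality, $r\mapsto\log g_r(z)$ is convex. Its derivative at $r=1$ is $\mathcal S_1^{-1}(U_ug)/g$. Thus, by (6),
$$\frac{\mathcal S_1^{-1}(U_ug)}{g}\le\log\frac{g_2}{g_1}\le C\log(2+|u|).$$
Differentiating the equation for $g$ gives $\partial_{u_j}g=-\mathcal S_1^{-1}\big(g\,\partial_{u_j}(q_u-U_u)\big)$. Moreover $|\partial_{u_j}(q_u-U_u)|\le C(1+p_u)\le CU_u$. By positivity of $\mathcal S_1^{-1}$,
$$|\partial_{u_j}\log g|\le C\log(2+|u|). \tag{7}$$

*The drift inequality.* Let $L^0$ be the generator for $b=0$. We have
$$e^{-\Phi_u/2}(\Delta-\nabla\Phi_u\cdot\nabla)(e^{\Phi_u/2}g)=\Delta g+\big(\tfrac12\Delta\Phi_u-\tfrac14|\nabla\Phi_u|^2\big)g .$$
Together with the formula for $TH$, this gives
$$\frac{L^0W}{W}=\frac{\Delta g}{g}-q_u+\omega T\big(\tfrac12\Phi_u+\log g\big)=C_0-U_u-\frac1g+\omega T\big(\tfrac12\Phi_u+\log g\big).$$
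The function $T\Phi_u$ is bounded and $U_u\ge\varepsilon|u|^\alpha$. By (7), it follows that $L^0W/W\le C-\frac\varepsilon2|u|^\alpha$ for $\omega\le\omega_0$. Finally, the chain rule gives
$$\frac{LW^s}{sW^s}=\frac{L^0W}{W}+b\cdot\nabla\log W-(1-s)|\nabla\log W|^2\le\frac{L^0W}{W}+\frac{\|b\|_\infty^2}{4(1-s)},$$
and (4) follows. ∎

**Corollary 3.** *Under Assumption 1, for every $b$ and every $\omega>0$, the process (1) has a unique invariant probability measure $\mu_\omega$, and $\mu_\omega(W^{1/2})<\infty$. There are $C,\kappa>0$, depending on $b$ and $\omega$, such that*
$$|P_tf-\mu_\omega f|\le Ce^{-\kappa t}\,W^{1/2}\qquad\text{for all }t\ge0\text{ and all measurable }f\text{ with }|f|\le W^{1/2}.$$
*From every initial condition, $\bar u_t=\frac1t\int_0^tu_s\,ds$ converges almost surely to $\mu_\omega(u)$, and $\sqrt t\,(\bar u_t-\mu_\omega(u))$ converges in law to a centred Gaussian vector.*

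*Proof.* The sublevel sets of $W$ are compact. By (4) we have $LW^{1/2}\le C-W^{1/2}$, so $P_tW^{1/2}\le e^{-t}W^{1/2}+C$ for all $t$. We show that every compact set is small for $P_t$ when $t$ is large.

Locally, $L=\sum_iX_i^2+X_0$, where $(X_i)$ is an orthonormal frame of $M$. The $\mathbb R^n$ component of the bracket $[X_{i_1},[\dots,[X_{i_k},X_0]]]$ is $\omega AX_{i_1}\cdots X_{i_k}E$. Suppose that $v\in\mathbb R^n$ is orthogonal to all these vectors at $z$. By Assumption 1, all derivatives of $\varphi_{Av}$ of positive order then vanish at $\xi(z)$, so $v=0$ by Step 2 of Lemma 1. Thus the parabolic Hörmander condition holds, and $P_1$ has a jointly smooth density [15]. In particular, there are a nonempty open set $O$ and a nonzero measure $\nu$ such that $P_1(y,\cdot)\ge\nu$ for all $y\in O$.

Each $\varphi_v$ with $v\neq0$ has mean zero and hence changes sign. Since $\xi$ is onto, $0$ lies in the interior of the convex hull of $AE(M)$. Fix $(z',u')\in O$ and a compact set $\mathcal K$. For $t$ large and every $(z,u)\in\mathcal K$, the vector $(u'-u)/(\omega t)$ is a convex combination $\sum_iw_iAE(z_i)$. A continuous path from $z$ to $z'$ that spends a time close to $w_it$ at each $z_i$ therefore brings the process into $O$.

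By Girsanov's theorem the law of $Z$ on $[0,t]$ has full support among paths starting at $z$, and $u_t$ is a continuous function of the path. Thus $P_t(\cdot,O)>0$ on $\mathcal K$. By lower semicontinuity it is bounded below there, and $P_{t+1}(y,\cdot)\ge c\nu$ for $y\in\mathcal K$.

Harris' theorem [14, Theorem 1.2] states that a geometric drift condition and a minorization on a sufficiently large sublevel set give a unique invariant measure and exponential convergence in the weighted supremum norm. We apply it to $P_t$ for one large $t$, and pass to all times by the semigroup property. Under these drift and minorization conditions, the strong law and the central limit theorem hold from every starting point for observables with $f^2\le CW^{1/2}$ (see [13]). This includes the coordinates of $u$. ∎

We now identify the limit when $b=-\nabla V$ with $V$ smooth. Then $L_u$ is reversible for the probability measure $\pi_u\propto e^{-V-\Phi_u}$. Let
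$$J(u)=\log\int e^{-V-\Phi_u},\qquad\text{so that}\qquad \nabla J(u)=-\pi_uE .$$
The Hessian of $J$ is the covariance matrix of $E$ under $\pi_u$, which is positive definite. Also $J(u)\to\infty$ as $|u|\to\infty$, because each nonzero $\Phi_u$ takes negative values. Hence $J$ has a unique minimizer $u^*$.

Define the free energy $F$ by requiring that $\xi$ map $e^{-V}d\mathrm{vol}_M$ to $e^{-F}d\mathrm{vol}_N$. Up to a constant, $J(u)$ is the relative entropy of the uniform law on $N$ with respect to the law proportional to $e^{-F-\varphi_u}$. In this sense $\varphi_{u^*}$ is the best available bias. If $F$ lies in the span of $1,e_1,\dots,e_n$, then $\varphi_{u^*}=-F$ up to a constant.

Let $\chi(\cdot,u):M\to\mathbb R^n$ solve $-L_u\chi=E-\pi_uE$ with $\pi_u\chi=0$. We write $\pi_*h$ for $\pi_{u^*}(h(\cdot,u^*))$. Set $\Gamma_{ij}=\pi_*(E_iE_j)$ and $\Theta_{ij}=\pi_*(E_i\chi_j)$; both matrices are symmetric. Since $A\Gamma$ has positive eigenvalues, there is a unique matrix $\Sigma$ such that
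$$A\Gamma\Sigma+\Sigma\Gamma A=2A\Theta A .$$

**Theorem 4.** *Suppose that Assumption 1 holds and that $b=-\nabla V$. For each initial condition there is a constant $C$ such that, for all $\omega\in(0,1]$ and $t>0$,*
$$\mathbb E|\bar u_t-u^*|\le C\Big(\omega+\frac1{\sqrt t}+\frac1{\omega t}\Big). \tag{8}$$
*Moreover $\mu_\omega(u)=u^*+\omega\beta+o(\omega)$ as $\omega\to0$, where*
$$(\Gamma\beta)_i=\frac12\sum_{j,k}\pi_*(E_iE_jE_k)\,\Sigma_{jk}-\sum_ja_j\,\pi_*\big(\chi_j\nabla E_j\cdot\nabla\chi_i\big). \tag{9}$$

For a run of length $t\ge1$, the choice $\omega=t^{-1/2}$ in (8) gives the Monte Carlo rate $t^{-1/2}$.

*Proof.* All constants below are independent of $\omega\le1$. Take $s=\omega/2$ in Theorem 2. Then $ce^{c|u|^2}\le W^s\le Ce^{C|u|^2}$, and (4) gives $LW^s\le\omega(C-W^s)$. Hence
$$\sup_{t\ge0}\mathbb E\,e^{c|u_t|^2}\le C,\qquad \mu_\omega\big(e^{c|u|^2}\big)\le C. \tag{10}$$

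Call a smooth function of $(z,u)$ *tame* if it and each of its derivatives are $O(e^{C|u|})$ for some $C$. By (10), a tame function has uniformly bounded moments, and $\mu_\omega(Lh)=0$ for tame $h$.

If $h$ is tame, so is the solution $\hat h$ of $-L_u\hat h=h-\pi_uh$ with $\pi_u\hat h=0$. Indeed, the density of $\pi_u$ and its inverse are $O(e^{C|u|})$, so $L_u$ has spectral gap at least $ce^{-C|u|}$. Elliptic estimates then bound the derivatives in $z$. The derivatives in $u$ solve equations of the same type and are bounded by induction. In particular $\chi$ is tame.

For a polynomial $f$ in $u$, the equation $-L_u\chi=E+\nabla J$ gives
$$L\Big(\frac f\omega+\nabla_uf\cdot A\chi\Big)=-\nabla_uf\cdot A\nabla J+\omega\,T(\nabla_uf\cdot A\chi). \tag{11}$$
Put $\delta=u-u^*$ and $m=\min(|\delta|,|\delta|^2)$. The function $J$ is convex with bounded gradient, and its Hessian at $u^*$ is $\Gamma$. Therefore
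$$\delta\cdot\nabla J\ge cm,\qquad|\nabla J-\Gamma\delta|\le Cm .$$

*Proof of (8).* Taking $f=\frac12\delta\cdot A^{-1}\delta$ in (11) gives
$$\int_0^t\mathbb E\,m(u_s)\,ds\le C\big(\omega^{-1}+\omega t\big),\qquad\mu_\omega(m)\le C\omega. \tag{12}$$
Next take $f=\delta_i/a_i$. The martingale in Itô's formula is $\sqrt2\int_0^t\nabla\chi_i\cdot dB$, whose variance is at most $Ct$. Thus
$$\mathbb E\Big|\int_0^t\nabla J(u_s)\,ds\Big|\le C\big(\omega^{-1}+\omega t+\sqrt t\big).$$
Combining this with (12) and $|\nabla J-\Gamma\delta|\le Cm$ proves (8).

*Proof of (9).* By (12), $\delta\to0$ in $\mu_\omega$-probability as $\omega\to0$. For tame $h$ we have $\mu_\omega(h-\pi_uh)=\omega\mu_\omega(T\hat h)=O(\omega)$. With (10), this shows that
$$\mu_\omega(h)\longrightarrow\pi_*h. \tag{13}$$
Integrating (11) against $\mu_\omega$ with $f=(\delta\cdot A^{-1}\delta)^2$ gives
$$\mu_\omega(|\delta|^2m)\le C\omega\,\mu_\omega\big(|\delta|^2e^{C|u|}\big)=o(\omega).$$
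Since $|\delta|^3\le\eta m+|\delta|^2m/\eta$ for every $\eta\in(0,1]$, we obtain $\mu_\omega(|\delta|^3)=o(\omega)$.

Let $\Sigma_\omega=\mu_\omega(\delta\otimes\delta)/\omega$. Taking $f=\delta_i\delta_j$ and using (13), we find $A\Gamma\Sigma_\omega+\Sigma_\omega\Gamma A\to2A\Theta A$. Thus $\Sigma_\omega\to\Sigma$. Taking $f=\delta_i/a_i$ gives $\mu_\omega(\partial_iJ)=\omega\pi_*(T\chi_i)+o(\omega)$, while
$$\partial_iJ=(\Gamma\delta)_i-\frac12\sum_{j,k}\pi_*(E_iE_jE_k)\,\delta_j\delta_k+O(|\delta|^3).$$
It remains to compute $\pi_*(T\chi_i)$. Differentiating the equation for $\chi_i$ shows that $-L_u\partial_{u_j}\chi_i+\nabla E_j\cdot\nabla\chi_i$ is constant on $M$. At $u^*$ we have $E_j=-L_{u^*}\chi_j$ and $\pi_*\chi_j=0$. Reversibility then gives
$$\pi_*(E_j\,\partial_{u_j}\chi_i)=-\pi_*(\chi_j\nabla E_j\cdot\nabla\chi_i),$$
and (9) follows. ∎

The minimizer $u^*$ exists as soon as $\xi$ is onto, and it then attracts every solution of the averaged equation $\dot u=-\omega A\nabla J(u)$. Surjectivity is nevertheless not enough for the process itself. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, consider
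$$\xi(z)=z+\frac\rho l\sin(lz),\qquad l\in\mathbb N^*,\quad\rho\in[0,2].$$
This map has degree one, and it is a submersion exactly when $\rho<1$. Given a smooth even function $k$ on $\mathbb T$, let
$$dZ_t=\big(b-(\varphi_t\circ\xi)'\big)(Z_t)\,dt+\sqrt2\,dB_t,\qquad\varphi_t=\omega\int_0^tk(\cdot-X_s)\,ds,\qquad X_t=\xi(Z_t).$$
We lift $Z$ and $X$ to $\mathbb R$ and write $\bar X_t=\frac1t\int_0^tX_s\,ds$. If $k$ is a nonconstant finite sum of cosines with positive coefficients, Corollary 3 applies for every $\rho<1$. The next result covers these hills, as well as periodized Gaussians.

**Theorem 5.** *Suppose that $k''(0)<0$. For every sufficiently small $\eta>0$ there is $l_0$ with the following property. For all $l\ge l_0$, $\rho\in(1,2]$, $\omega>0$, $b$ and $Z_0$, with positive probability,*
$$\Big\|\frac{\varphi_t}{\omega t}-k(\cdot-\bar X_t)\Big\|_\infty\le\frac{\eta^2}2\|k''\|_\infty\qquad\text{for all }t>0. \tag{14}$$
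*On this event, $\max\varphi_t-\min\varphi_t\ge c\,\omega t$ for all $t$, where $c>0$ depends only on $k$.*

*Proof.* Let $\tau$ be the first time at which $|X_t-\bar X_t|=\eta$. The derivative of $\int_0^t(X_s-\bar X_t)^2ds$ is $(X_t-\bar X_t)^2$, so this integral is at most $\eta^2t$ for $t\le\tau$. Taylor's formula then gives (14) for $t\le\tau$, together with
$$|\varphi_t'(x)-\omega t\,k'(x-\bar X_t)|\le\tfrac12\omega t\,\eta^2\|k'''\|_\infty .$$
For small $\eta$, (14) implies the last assertion. It is therefore enough to show that $\mathbb P(\tau=\infty)>0$. Set $c_1=|k''(0)|\eta/8$. For $\eta$ small and $t\le\tau$, the last display gives
$$\pm\varphi_t'(X_t)\le-c_1\omega t\qquad\text{whenever }\pm(X_t-\bar X_t)\in[\eta/2,\eta]. \tag{15}$$

The set $\{\xi'\le-(\rho-1)/2\}$ consists of intervals of a common length $\ell>0$, one in each period $2\pi/l$. Choose $l_0$ so that $\eta/2-4/l_0\ge4\pi/l_0$. Then, whenever $X$ moves by $\eta/2$, the process $Z$ crosses one of these intervals in the same direction.

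Let $j_0$ be a large integer. Let $\Omega$ be the event that $|X_t-X_0|\le\eta/8$ on $[0,j_0]$, which has positive probability by Girsanov's theorem. Suppose that $\Omega$ occurs and that $\tau<\infty$. We treat the case $X_\tau-\bar X_\tau=\eta$, the other being symmetric.

Let $\tau'\geq j_0$ be the last time before $\tau$ at which $X-\bar X=\eta/2$. On $[\tau',\tau]$ the mean $\bar X$ increases, so $X_\tau-X_{\tau'}\ge\eta/2$. Hence, during some $[s,s']\subset[\tau',\tau]$, the process $Z$ crosses one of the above intervals from left to right without leaving it. By (15), its drift $b-\xi'(Z_t)\varphi_t'(X_t)$ during the crossing is at most $-c_2t$, where $c_2=c_1\omega(\rho-1)/4$, provided $j_0\ge\|b\|_\infty/c_2$. Thus, for some integer $j\ge j_0$, the event
$$\Omega_j=\big\{\exists\,s\in[j,j+1],\ s'>s:\ \sqrt2\,|B_{s'}-B_s|\ge\ell+c_2j\,(s'-s)\big\}$$
occurs.

Divide $[j,j+1]$ into $j$ equal cells. On $\Omega_j$, either $\sqrt2B$ oscillates by at least $\ell/2$ in one cell, or some grid point $t_0$ satisfies
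$$\sup_{t\ge0}\big(\sqrt2\,|B_{t_0+t}-B_{t_0}|-c_2jt\big)\ge\ell/2 .$$
The exponential martingale inequality gives $\mathbb P(\Omega_j)\le Cje^{-cj}$. Take $j_0$ so large that $\sum_{j\ge j_0}\mathbb P(\Omega_j)<1$. These events depend only on the increments of $B$ after time $j_0$, so they are jointly independent of $\Omega$. With positive probability $\Omega$ occurs and none of them does, and then $\tau=\infty$. ∎

## 3 A few examples

We first return to the self-repelling diffusion of [5] and [20, Section 3]. After the time change $t\mapsto2t$, it is the process (1) with $M=N$, $\xi=\mathrm{id}$, $b=0$ and $\omega=4$. Here we may take $\theta=\frac12$, because $q_u$ then reduces to $\frac14|\nabla\varphi_u|^2$ and (2) is immediate. This cancellation reflects the identity
$$L\Big(\frac{H(u)}\omega+\varphi_u(x)\Big)=\omega K(x,x)-|\nabla\varphi_u(x)|^2 .$$
For any finite family of modes on any compact connected manifold, the proof of Theorem 2 shows that
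$$W=e^{H(u)/(2\omega)+\varphi_u/2}\,\Big(-\Delta+\big(\tfrac14-\varepsilon\big)|\nabla\varphi_u|^2+C_0-\varepsilon\langle u\rangle^\alpha\Big)^{-1}1$$
satisfies $LW\le(C-\frac\varepsilon2|u|^\alpha)W$. This is the construction that was missing in [20]. By optional stopping, for every $\vartheta>0$ there is $R$ such that the hitting time $\tau_R$ of $\{|u|\le R\}$ satisfies $\mathbb E_{x,u}\,e^{\vartheta\tau_R}\le CW(x,u)$.

Next take $M=N=\mathbb T$, $\xi=\mathrm{id}$, $K(x,x')=\sum_{j=1}^{n_0}\cos j(x-x')$ and $b=-F'$, with $F$ an arbitrary smooth function. Up to normalization, this is the model of [16, Section 1.1.1] without the assumption that $F$ has degree at most $n_0$. Corollary 3 and Theorem 4 answer the question raised there. The process is geometrically ergodic, and the averaged bias converges almost surely. As $\omega\to0$, its limit is within $O(\omega)$ of the mean-zero trigonometric polynomial $\varphi$ of degree at most $n_0$ that minimizes $\int_{\mathbb T}e^{-F-\varphi}$.

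Finally, a hidden variable can produce an error of order exactly $\omega$, even when the free energy is constant. On the flat torus $M=\mathbb T^2$, take
$$\xi(x,y)=x,\qquad K(x,x')=\cos(x-x'),\qquad e^{-V}=1+\sigma w(x)\cos y,\qquad w(x)=\cos x+\cos2x,$$
with $|\sigma|<\frac12$. Then $F$ is constant, $u^*=0$, $\Gamma=\frac12\mathrm{Id}$, and the third moments in (9) vanish. Write $\psi=\chi_1+i\chi_2$ at $u=0$, and let $[\,\cdot\,]$ denote the uniform average. Formula (9) becomes
$$\beta_1+i\beta_2=-2\big[r\,e^{-V}\partial_x\psi\big],\qquad r=\mathrm{Re}\big(ie^{ix}\bar\psi\big),\qquad-\operatorname{div}(e^{-V}\nabla\psi)=e^{-V}e^{ix}.$$
The solution depends smoothly on $\sigma$. Expand it as
$$\psi=e^{ix}+\sigma h_1(x)\cos y+\sigma^2\big(h_2(x)+h_3(x)\cos2y\big)+O(\sigma^3).$$
The equation and the normalization $\pi_*\psi=0$ give
$$h_1-h_1''=iw'e^{ix},\qquad\big(h_2'+\tfrac12wh_1'\big)'=0,\qquad\big[h_2+\tfrac12wh_1\big]=0 .$$
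Thus $h_1=\frac12(1+e^{-ix})-\frac1{10}(e^{2ix}+e^{3ix})$, and the Fourier coefficients of $h_2$ of orders $0$ and $2$ are $-\frac1{10}$ and $\frac3{80}$. It follows that
$$\begin{aligned}
r&=-\tfrac35\sigma(\sin x+\sin2x)\cos y+O(\sigma^2),\\
e^{-V}\partial_x\psi&=ie^{ix}+i\sigma\big(\tfrac12+\tfrac3{10}e^{2ix}+\tfrac15e^{3ix}\big)\cos y+O(\sigma^2).
\end{aligned}$$
The coefficient of $\sigma^2$ in $r$, averaged in $y$, has first harmonic $\frac{11}{80}\sin x$. Therefore
$$\beta_1+i\beta_2=-2\sigma^2\Big(\frac9{200}-\frac{11}{160}\Big)+O(\sigma^3)=\frac{19}{400}\sigma^2+O(\sigma^3).$$
Fix a small $\sigma\ne0$. For all sufficiently small $\omega$, the averaged bias converges almost surely to a nonconstant profile of size comparable to $\omega$. In particular, the first term in (8) cannot be improved in general.
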